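\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,compress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Finite Discounted Games with One Hidden Bit and No Measurable Stationary $\eps$-Equilibrium in Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite stochastic games whose common information based belief does not depend on strategies have Markov perfect equilibria in that belief over every finite horizon. The discounted infinite-horizon problem is considered here. For each prior separately, a stationary equilibrium is known to exist. It is shown that there need not be a measurable stationary rule from beliefs to actions that is an equilibrium, or even an $\eps$-equilibrium for some fixed $\eps>0$, at almost all beliefs. This happens with two controllers, no private information and one hidden bit that never changes. Within that class, it happens for almost every game in a nonempty open set. In these games, for every nondegenerate prior, every stationary $\eps$-equilibrium on the reachable beliefs is nowhere continuous on some interval. When the bit is observed through a fixed finite sensor with full support, an exact criterion is obtained: all games have measurable stationary equilibria, exact or approximate, if and only if the log-likelihood ratios of the sensor are integer multiples of one number. A further example, with three hidden states and positive transition matrices, has no measurable exact equilibrium even in time-dependent rules. The approximate results use a fixed-point-free action of a finite abelian group on a disk.
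\end{abstract}

\section{Introduction}

When the controllers in a stochastic game do not see the state, their common belief about it is the natural substitute. Nayyar, Gupta, Langbort and Ba\c{s}ar \cite{NGLB} justified this substitution for finite games with a finite horizon. If the common information based belief is independent of the strategies, then backward induction on the belief produces a Nash equilibrium, called a common information based Markov perfect equilibrium. They left existence for discounted infinite-horizon games as an open problem.

Later work has concentrated on removing strategy independence and on approximation. Decompositions for games with signaling were given in \cite{OTT,VSA}, and it was shown in \cite{Tang} that belief based equilibria may then fail to exist. Approximate equilibria that use a finite window of the history were obtained under observability or forgetting conditions in \cite{LiuZhang,Sang}. Games with a hidden state and public signals were studied in \cite{RZ,Yamamoto}. For these games strategy independence holds automatically, and a stationary equilibrium in the posterior is the usual solution concept; see \cite{BH} for a continuous-time instance.

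Is the belief an adequate state over an infinite horizon? In one sense the answer is easy. Only countably many beliefs can follow a given prior, so the theorem for countable state spaces \cite{Federgruen} gives a stationary equilibrium on those beliefs (see also \cite{RZ}). That theorem treats beliefs as unrelated labels. A solution of the dynamic programming equations is normally expected to be a function on the belief space that can be integrated, approximated on a grid, or described by thresholds. The least one can ask is that it be measurable.

We show that this cannot be guaranteed, even approximately. Our results are the following.
\begin{enumerate}
\item Consider repeated games with two controllers, finitely many actions and public signals, and one unknown constant bit. For every discount factor there are an $\eps>0$ and an open set of such games in which almost every game has no measurable stationary $\eps$-equilibrium (Theorem~\ref{thm:open}). The set can be chosen so that remembering a prescribed number of recent actions and signals does not help. The failure is also visible from a single prior: on some interval, every stationary $\eps$-equilibrium jumps by at least $\eps$ between arbitrarily close reachable beliefs.
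\item Suppose the bit is observed through a fixed finite sensor with full support, and the controllers steer an observed finite state. We determine exactly which sensors guarantee measurable stationary equilibria (Theorem~\ref{thm:sensor}). The condition is arithmetic, and it is the same for exact and approximate equilibria.
\item For exact equilibria, time-dependent rules and a mixing hidden state do not restore measurable existence (Theorem~\ref{thm:time}).
\end{enumerate}
All our games have symmetric information, so their beliefs are strategy independent.

The closest negative result is that of Levy \cite{Levy} (see also \cite{LM}). He constructed a discounted game with a continuum of states and no measurable stationary approximate equilibrium. Related examples for Bayesian games appear in \cite{Simon,Hellman}, and random dynamical systems without exact measurable fixed points appear in \cite{OO}. We take from these works the idea of an ergodic obstruction, and Theorem~\ref{thm:time} adapts Levy's use of a two-to-one expanding map. That mechanism is not available for the first two results. With a constant bit, Bayes' rule translates the log-odds and expected costs are continuous in the belief. We use instead Oliver's theorem \cite{Oliver}, which provides two commuting periodic maps of a disk with no common fixed point. On the positive side, Hellman and Levy \cite{HL} obtain measurable equilibria when the state space splits into countable classes under a smooth equivalence relation, with applications to games with symmetric incomplete information. The Borel existence statement in Theorem~\ref{thm:sensor} is an instance of their principle; the converse is our contribution.

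\subsection{Notation}
The controllers are $i=1,2$, and $j$ denotes the controller other than $i$. The Euclidean norm is $|\cdot|$ and the $\ell^1$ norm is $\|\cdot\|_1$. We write $\sigma(x)=e^x/(1+e^x)$. ``Measurable'' means Lebesgue measurable. A term $o(1)$ tends to zero with an indicated parameter, uniformly in the remaining variables.

\subsection{Organization}
Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:obstruction} presents the obstruction behind the first two. Section~\ref{sec:sensor} applies it to games with a fixed sensor. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of the results. The longer proofs are in the appendices.

\section{The Discounted Game}\label{sec:model}

\subsection{The Dynamic System}
The state at time $t$ has a hidden part $\theta_t$ and a public part $Q_t$. The controllers choose actions $U_t=(U^1_t,U^2_t)$. The triple $(\theta_{t+1},Q_{t+1},Y_{t+1})$ is then drawn from a fixed kernel that depends on $(\theta_t,Q_t,U_t)$. All variables take finitely many values. Both controllers observe the public states, the signals $Y_t$ and the past actions, and nothing else. They use behavioral strategies. The initial public state $q_1$ is part of the data. Controller $i$ minimizes
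\[
J^i=\E\Big[\sum_{t\ge1}\beta^{t-1}c^i(\theta_t,Q_t,U_t)\Big],\qquad 0<\beta<1 .
\]
The \emph{belief} $\pi_t$ consists of $Q_t$ and the conditional distribution of $\theta_t$. It is updated from the actions and observations by Bayes' rule, with no reference to strategies. Since there is no private information, a prescription in the sense of \cite{NGLB} is a mixed action.

\begin{remark}
In \cite{NGLB} an observation is a function of the current state and independent noise. Our games have literally this form when $Y_t$ is a function of $Q_t$. This is so in Theorem~\ref{thm:open} with $d\ge1$ and in Theorem~\ref{thm:time}.
\end{remark}

\subsection{Stationary Equilibria}
A set of beliefs is \emph{invariant} if it contains every possible update of each of its elements, under every action pair. The beliefs \emph{reachable} from $\pi$ form the smallest invariant set containing $\pi$. A \emph{stationary profile} $\psi=(\psi^1,\psi^2)$ assigns a pair of mixed actions to each belief in an invariant set.

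\begin{definition}
A stationary profile is an \emph{$\eps$-equilibrium on the invariant set $\cR$} if
\begin{equation}\label{eq:eq}
V^i(\pi):=J^i(\psi;\pi)\le J^i(\chi^i,\psi^j;\pi)+\eps
\end{equation}
for all initial beliefs $\pi\in\cR$, both $i$, and all history-dependent strategies $\chi^i$. If $\cR$ is not mentioned, it is the set of all beliefs. An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

This is the stationary form of common information based Markov perfect equilibrium. The \emph{one-stage cost} of an action pair at $\pi$ is its expected current cost plus $\beta$ times the expectation of $V^i$ at the next belief. By \eqref{eq:eq}, changing only the current action lowers a controller's expected one-stage cost by at most $\eps$.

\begin{lemma}[\cite{Federgruen}]\label{lem:countable}
On every countable invariant set there is a stationary equilibrium.
\end{lemma}

This is the existence theorem for discounted games with countably many states, finitely many actions and bounded costs.

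\subsection{Games with a Constant Hidden Bit}
Suppose that $\theta_t=\theta\in\{0,1\}$ never changes, and that the kernel $P(q',y\mid\theta,q,u)$ has the same support for both values of $\theta$. We consider nondegenerate beliefs and write them as $(q,x)$, where $x\in\R$ and $\sigma(x)$ is the probability that $\theta=1$. Bayes' rule adds to $x$ the \emph{increment}
\[
\log\frac{P(q',y\mid 1,q,u)}{P(q',y\mid 0,q,u)} .
\]
We use two special cases.

A \emph{repeated game with recall $d\ge0$} is given by costs $c^i(\theta,u)$ and positive signal probabilities $P(y\mid\theta,u)$. Its public state lists the last $d$ action pairs and signals, starting from an arbitrary list, and affects neither costs nor signals. For $d=0$ the belief is one real number. With the action and signal sets fixed, these games form an open subset of a finite-dimensional affine space.

A \emph{game with sensor $(p_0,p_1)$} has signals that are independent given $\theta$, with law $p_\theta$, whatever the actions. Both laws have full support. The next public state is drawn from a kernel depending on $(Q_t,U_t,Y_{t+1})$ only. The increments are $\ell_y=\log(p_1(y)/p_0(y))$.

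\begin{definition}\label{def:irregular}
A game with a constant hidden bit is \emph{$\eps$-irregular} if both of the following hold.
\begin{enumerate}
\item[(i)] No measurable stationary profile satisfies \eqref{eq:eq} at almost every belief $(q,x)$.
\item[(ii)] Let $x_1\in\R$, and let $\psi$ be a stationary $\eps$-equilibrium on the set $\cR$ reachable from $(q_1,x_1)$. Then there are a public state $q$ and a nonempty open interval, every nonempty open subinterval of which contains points $x,x'$ with
\[
(q,x),(q,x')\in\cR,\qquad \|\psi(q,x)-\psi(q,x')\|_1\ge\eps .
\]
\end{enumerate}
\end{definition}

If \eqref{eq:eq} holds almost everywhere, it holds on an invariant set of full measure. Indeed, the increments generate a countable group, and we may discard all translates of the exceptional set by this group.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:open}
Let $\beta\in(0,1)$ and let $d\ge0$ be an integer. There are finite action and signal sets, an $\eps>0$, and a nonempty open set $\mathcal O$ of repeated games with recall $d$ and discount factor $\beta$, such that every game in $\mathcal O$ outside a meager set of measure zero is $\eps$-irregular.
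\end{theorem}
\begin{proof} See Appendix~\ref{app:open}. \end{proof}

For $d=0$ the game has two states and two controllers. Neither number can be reduced. With one state, a static equilibrium can be repeated. With one controller, the value is continuous in the belief and has a Borel minimizing selector. The exceptional set cannot be dropped either, because it is dense (Remark~\ref{rem:dense}).

Call a sensor \emph{arithmetic} if all $\ell_y$ lie in $\tau\Z$ for some $\tau>0$.

\begin{theorem}\label{thm:sensor}
Fix $\beta\in(0,1)$ and a finite sensor with full support for a constant hidden bit. The following statements about games with this sensor and discount factor are equivalent.
\begin{enumerate}
\item[(a)] The sensor is arithmetic.
\item[(b)] Every game has a Borel stationary equilibrium.
\item[(c)] For every $\eps>0$, every game has a stationary $\eps$-equilibrium that is constant in $x$ on the cells of a uniform grid.
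\item[(d)] For every $\eps>0$, every game has a measurable stationary $\eps$-equilibrium.
\end{enumerate}
If they fail, then some game in which one controller moves at a time is $\eps$-irregular for some $\eps>0$.
\end{theorem}
\begin{proof} See Section~\ref{sec:sensor}. \end{proof}

Every binary symmetric channel with full support is arithmetic. The sensor $p_0=(\frac12,\frac12)$, $p_1=(\frac23,\frac13)$ is not, since $\log\frac43$ and $\log\frac23$ have irrational ratio.

A \emph{Markov equilibrium} is a sequence $(\psi_t)_{t\ge1}$ of maps from beliefs to pairs of mixed actions such that $(\psi_t,\psi_{t+1},\dots)$ is a Nash equilibrium from every belief, for every $t$.

\begin{theorem}\label{thm:time}
For every $\beta\in(0,1)$ there is a game with three hidden states, all of whose hidden transition matrices are positive, that has no Markov equilibrium in which every $\psi_t$ is measurable.
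\end{theorem}
\begin{proof} See Appendix~\ref{app:time}. \end{proof}

\section{A Recursion without Measurable Approximate Solutions}\label{sec:obstruction}

\subsection{The Recursion}
We seek a continuous map $\Phi$ for which
\[
W(z)\approx\Phi\big(z,W(z+\alpha)\big),\qquad z\in\R/\Z,
\]
has no measurable solution when $\alpha$ is irrational. The values of $W$ must range over a convex set, since controllers can randomize. This rules out the obvious choices. For example, $W(z)=-W(z+\alpha)$ has no measurable solution with values $\pm1$, but it has the solution $0$. We avoid such a central solution by using two symmetries. One acts once per time step, and the other once per turn around the circle.

\begin{lemma}\label{lem:oliver}
There is a finite simplicial complex $\Sigma$, homeomorphic to a closed disk, with commuting simplicial automorphisms $g,h$ that satisfy $g^{105}=h^{105}=\mathrm{id}$ and have no common fixed point.
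\end{lemma}
\begin{proof}
By \cite{Oliver}, a finite group $G$ acts smoothly on some disk without a fixed point if and only if there is no chain $G_1\trianglelefteq G_2\trianglelefteq G$ with $G_1$ and $G/G_2$ of prime power order and $G_2/G_1$ cyclic. Take $G=(\Z/105)^2$. If $G_1$ and $G/G_2$ have prime power order, one of the primes $r\in\{3,5,7\}$ divides neither order. Then $G_2/G_1$ contains $(\Z/r)^2$ and is not cyclic. Thus $G$ has such an action. A smooth action of a finite group on a compact manifold is simplicial for some triangulation \cite{Illman}. Let $g,h$ be the two generators.
\end{proof}

\begin{lemma}\label{lem:key}
For each $\alpha_0\in\R$ there are $N\ge1$, numbers $\delta,c>0$, and a continuous map $\Phi:\R\times\cW\to\cW$, where $\cW=[-1,1]^N$, with the following properties. The map has period one in its first argument. For every irrational $\alpha$ with $|\alpha-\alpha_0|\le\delta$ and every $\gamma>0$, there are positive even integers $n_1,n_2$ such that:
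\begin{enumerate}
\item both $n_1\alpha$ and $n_2\alpha$ are within $\gamma$ of integers;
\item whenever $z\in\R$ and $w_0,w_1,\ldots\in\cW$ satisfy
\begin{equation}\label{eq:pseudo}
|w_m-\Phi(z+m\alpha,w_{m+1})|\le\delta\qquad(m\ge0),
\end{equation}
we have $\max_{l=1,2}|w_{m+n_l}-w_m|\ge c$ for all large $m$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:key}. \end{proof}

\subsection{Truthful Reports}
In our games the controllers carry out this recursion by taking turns. The mover reports the belief and its own continuation costs, and a quadratic scoring rule \cite{Brier} keeps the report accurate. The other controller pays one coordinate of $\Phi$ evaluated at the report. We now isolate the property of the reports that we need.

Fix $\lambda_0,\mu_0>0$. Put $L_0=\lambda_0+\mu_0$ and $J=[-L_0,L_0]$, and apply Lemma~\ref{lem:key} with $\alpha_0=\lambda_0/L_0$. A \emph{report} is a triple $a=(\xi,r^+,r^-)\in(0,1)\times\cW\times\cW$. Define
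\[
\varphi(a)=
\begin{cases}
\Phi(\sigma^{-1}(\xi)/L_0,\,r^+),&\xi<1/2,\\
\Phi(\sigma^{-1}(\xi)/L_0,\,r^-),&\xi\ge1/2 .
\end{cases}
\]
For an integer $K\ge2$, let $\mathcal A_K$ be the finite set of reports whose coordinates are multiples of $1/K$.

\begin{definition}
Let $\lambda,\mu>0$. Let $\cD\subset\{1,2\}\times\R$ be a nonempty set that contains $(j,x+\lambda)$ and $(j,x-\mu)$ whenever it contains $(i,x)$. For $(i,x)\in\cD$ and $1\le k\le N$, let $m^i_k(x)$ be a finitely supported distribution on reports. Define $W^i(x)\in\cW$ by
\[
W^i_k(x)=\E_{m^i_k(x)}[\varphi_k(a)] .
\]
The family is \emph{$\eta$-truthful} if, for every $k$ and every $(i,x)\in\cD$ with $x\in J$,
\begin{equation}\label{eq:truth}
\E_{m^i_k(x)}\big[(\xi-\sigma(x))^2+|r^+-W^j(x+\lambda)|^2+|r^--W^j(x-\mu)|^2\big]\le\eta .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:truth}
There are $\eta,c'>0$, depending only on $\lambda_0,\mu_0$, such that the following holds. Suppose that $|\lambda-\lambda_0|\le\eta$, $|\mu-\mu_0|\le\eta$ and $\lambda/\mu$ is irrational. Then for every $\eta$-truthful family:
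\begin{enumerate}
\item[(i)] if $\cD$ has full measure, $W^1$ is not measurable;
\item[(ii)] there are an index $k$ and a nonempty open interval, every nonempty open subinterval of which contains $x,x'$ with $(1,x),(1,x')\in\cD$ and $|W^1_k(x)-W^1_k(x')|\ge c'$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:truth}. \end{proof}

Since $|\varphi_k|\le1$, the inequality in (ii) implies $\|m^1_k(x)-m^1_k(x')\|_1\ge c'$.

\section{Games with a Fixed Sensor}\label{sec:sensor}

We now prove Theorem~\ref{thm:sensor}. Each of (b) and (c) implies (d). It remains to show that (a) implies (b) and (c), and that a nonarithmetic sensor admits an $\eps$-irregular game.

\subsection{Arithmetic Increments}
\begin{lemma}\label{lem:arith}
If all increments of a game with a constant hidden bit lie in $\tau\Z$, then the game has the equilibria described in (b) and (c).
\end{lemma}
\begin{proof}
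For $r\in[0,\tau]$, the beliefs $(q,r+n\tau)$, $n\in\Z$, form a countable invariant set $\cR_r$. Identify stationary profiles on $\cR_r$ with functions of $(q,n)$. These form a compact metrizable space $\Psi$ in the product topology. Given $\theta$, the evolution of $(q,n)$ does not involve $r$. Hence the cost of $\psi\in\Psi$ from $(q,r+n\tau)$, or of a fixed deviation from it, has the form
\begin{equation}\label{eq:affine}
(1-\sigma(r+n\tau))J_0+\sigma(r+n\tau)J_1 ,
\end{equation}
where $J_0,J_1$ are independent of $r$ and continuous in $\psi$.

The set of $(r,\psi)$ for which $\psi$ is an equilibrium on $\cR_r$ is therefore compact. Its sections over $r$ are nonempty by Lemma~\ref{lem:countable}. Such a set contains the graph of a Borel function \cite{KRN}. Using this function for $r\in[0,\tau)$ proves (b).

By \eqref{eq:affine} and $\sigma'\le1/4$, an equilibrium for $r$ is an $\eps$-equilibrium for $r'$ with $\eps=|r-r'|\max|c^i|/(1-\beta)$. Divide $[0,\tau)$ into short equal intervals and use one equilibrium for each. This proves (c).
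\end{proof}

\begin{remark}\label{rem:dense}
Repeated games with rational increments are dense. For each action pair, first perturb the two signal laws so that they differ. Replace their log-likelihood ratios by nearby rationals $\tilde\ell_y$. A small change in $P(\cdot\mid0,u)$ then satisfies the two independent linear equations $\sum_yP(y\mid0,u)=1$ and $\sum_yP(y\mid0,u)e^{\tilde\ell_y}=1$. Set $P(y\mid1,u)=P(y\mid0,u)e^{\tilde\ell_y}$. By Lemma~\ref{lem:arith}, a dense subset of the set $\mathcal O$ in Theorem~\ref{thm:open} consists of games with Borel stationary equilibria.
\end{remark}

\subsection{A Nonarithmetic Sensor}
Suppose that the sensor is not arithmetic. Then $p_0\ne p_1$, so there are increments of both signs. If every positive increment had rational ratio with every negative one, the sensor would be arithmetic. Hence there are signals $y^+,y^-$ with increments $\lambda>0$ and $-\mu<0$, where $\lambda/\mu$ is irrational. Apply Section~\ref{sec:obstruction} with $(\lambda_0,\mu_0)=(\lambda,\mu)$. Let $K\ge2$ and $\nu=\beta/(3NK)$.

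The public states are the pairs $(i,k)$, $1\le k\le N$, and a costless absorbing state. Let $q_1=(1,1)$. At $(i,k)$ only controller $i$ moves, and it chooses $a\in\mathcal A_K$. Controller $j$ pays $\varphi_k(a)$, and controller $i$ pays
\[
\nu\Big[(\xi-\theta)^2+\frac12\sum_\pm p_\theta(y^\pm)|r^\pm|^2\Big].
\]
If the signal is $y^\pm$, the next public state is $(j,k')$ with probability $(2-r^\pm_{k'})/(3NK)$, for each $k'$. All remaining probability goes to the absorbing state.

Let $\psi$ be a stationary $\eps$-equilibrium on an invariant set $\cR$ that either has full measure or is reachable from $(q_1,x_1)$. Let $\cD$ consist of the pairs $(i,x)$ with $((i,k),x)\in\cR$ for all $k$. Every state $(j,k')$ can follow $(i,k)$ after either signal $y^\pm$. Thus $\cD$ is nonempty and has the required closure property. It has full measure if $\cR$ does. Put $m^i_k(x)=\psi^i((i,k),x)$.

Stage costs are at most $1$ in absolute value, and play continues with probability at most $1/K$. Hence $|V^i|\le2$ and
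\begin{equation}\label{eq:nonmover}
|V^j((i,k),x)-W^i_k(x)|\le2/K .
\end{equation}
Put $v^+_{k'}=V^i((j,k'),x+\lambda)$ and $v^-_{k'}=V^i((j,k'),x-\mu)$. Let $p^\pm(x)$ be the probability of $y^\pm$ at belief $x$. The mover's discounted continuation cost is $\nu\sum_\pm p^\pm(x)\sum_{k'}(2-r^\pm_{k'})v^\pm_{k'}$. Completing the square, the one-stage cost of $a$ is, up to a term independent of $a$,
\[
\nu\Big[(\xi-\sigma(x))^2+\frac12\sum_\pm p^\pm(x)|r^\pm-v^\pm|^2\Big].
\]
By \eqref{eq:nonmover}, the minimum of the bracket over $\mathcal A_K$ is at most $(1+5N)/K^2$. Its expectation under $m^i_k(x)$ is therefore at most $(1+5N)/K^2+\eps/\nu$.

The probabilities $p^\pm(x)$ are bounded below by a positive constant that depends only on the sensor. Using \eqref{eq:nonmover} again, we obtain \eqref{eq:truth} by taking first $K$ large and then $\eps$ small. With $\eps\le c'$, Lemma~\ref{lem:truth} shows that the game is $\eps$-irregular. This completes the proof of Theorem~\ref{thm:sensor}.

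\section{Discussion}\label{sec:discussion}

\subsection{Consequences for Computation}
Part (ii) of Definition~\ref{def:irregular} involves no measure theory. In an $\eps$-irregular game, no stationary rule that is continuous apart from finitely many thresholds is an $\eps$-equilibrium, even on the beliefs reachable from one prior. This covers every rule that looks up or continuously interpolates the true belief on a finite grid.

The results also restrict what backward induction can deliver. Suppose that the algorithm of \cite{NGLB} is run with Borel selections along a sequence of increasing horizons. If its rules for each fixed time converged pointwise, the limit would be a Borel Markov equilibrium, because discounted costs are continuous under pointwise convergence of strategies. In the game of Theorem~\ref{thm:time}, no such sequence converges. In an $\eps$-irregular game, none converges to a stationary limit.

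\subsection{Public Randomization and Observed Costs}
In the game of Section~\ref{sec:sensor}, only one controller moves at a time. A stationary rule that also uses a fresh public random variable can therefore be averaged into an ordinary mixed rule, so such a device does not restore existence. Unobserved costs are not essential there either. Since $p_0\ne p_1$, every function of $\theta$ is the expectation of a function of the next signal. The costs can thus be written in terms of public data without changing any expectation.

\subsection{What Is Not Claimed}
The set $\mathcal O$ is open among games whose hidden bit is constant. We do not show that $\eps$-irregularity survives a small probability of switching. Theorems~\ref{thm:open} and~\ref{thm:sensor} concern stationary rules, while Theorem~\ref{thm:time} concerns exact equilibria only. Inequality \eqref{eq:eq} is required throughout an invariant set, as Markov perfection demands. If it is required only at the first stage, time-dependent approximate equilibria follow by truncating the horizon. Finally, our action sets are very large and our values of $\eps$ are very small.

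\section{Concluding Remarks}\label{sec:conclusion}
Strategy independence makes the common belief a Markov state, and over a finite horizon this suffices for equilibrium. Over an infinite horizon it does not yield a measurable stationary solution, even an approximate one, and a genericity assumption within the class of games with a constant hidden bit does not repair this. For a constant bit and a fixed sensor, the deciding property is whether the log-odds move on a lattice.

Two questions remain. We do not know whether measurable stationary $\eps$-equilibria always exist when the hidden transition matrices are positive. Nor do we know whether measurable time-dependent rules can always achieve $\eps$-equilibrium at all times and beliefs.

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Realize the complex $\Sigma$ of Lemma~\ref{lem:oliver} in the standard simplex of $\R^{\mathcal V}$, where $\mathcal V$ is its vertex set. Then $g$ and $h$ permute coordinates. Let $\mathcal B$ be the finite set of barycenters of faces of $\Sigma$, and let $c_0$ be the least distance between two of them. Since $g$ and $h$ permute $\mathcal B$ and have no common fixed point,
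\begin{equation}\label{eq:moved}
\max\{|gb-b|,|hb-b|\}\ge c_0\qquad(b\in\mathcal B).
\end{equation}

\subsection{A Map with a Lyapunov Function}
Define $S:\Sigma\to\Sigma$ by $S(u)_v=u_v^2/|u|^2$. This map preserves supports, fixes $\mathcal B$, and commutes with $g$ and $h$. Jensen's inequality with weights $u_v$ gives $\sum_vu_v^4\ge|u|^6$. Hence $|Su|^2\ge|u|^2$, with equality only on $\mathcal B$.

Fix $0<\rho<c_0/10$ such that $|u-b|<\rho$ implies $|Su-b|<c_0/3$ for $b\in\mathcal B$. The next claim is a standard property of gradient-like maps (compare \cite{Conley}).

\emph{Claim.} There is $\delta_1>0$ such that every sequence in $\Sigma$ with $|u_m-Su_{m+1}|\le\delta_1$ for all $m$ eventually stays within $\rho$ of one barycenter.

For $0<r\le\rho$, let $\omega(r)>0$ be the minimum of $|Su|^2-|u|^2$ over points at distance at least $r$ from $\mathcal B$. Choose a continuous nondecreasing function $\chi$ that is constant on an interval around each value $|b|^2$ and has slope one elsewhere. Make the total length of these intervals at most $\omega(\rho)/4$. By continuity there is $\rho'\in(0,\rho]$ such that $|u'-b|<\rho'$ and $|u-Su'|\le\rho'$ imply $\chi(|u|^2)=\chi(|u'|^2)$. Put $\delta_1=\min\{\rho',\omega(\rho')/4\}$.

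The function $|u|^2$ is $2$-Lipschitz on $\Sigma$. If $u_{m+1}$ is at distance at least $\rho'$ from $\mathcal B$, then $|u_m|^2\ge|u_{m+1}|^2$. If the distance is at least $\rho$, the difference is at least $\omega(\rho)/2$. Thus the bounded sequence $\chi(|u_m|^2)$ is nonincreasing, and it drops by at least $\omega(\rho)/4$ whenever $u_{m+1}$ is at distance at least $\rho$ from $\mathcal B$. So for large $m$ there is $b_m\in\mathcal B$ with $|u_m-b_m|<\rho$. Finally, $|b_m-b_{m+1}|\le\rho+\delta_1+c_0/3<c_0$ gives $b_m=b_{m+1}$. This proves the claim.

\subsection{Definition of $\Phi$}
Regard $\Sigma$ as a subset of $\mathbb C^{\mathcal V}=\R^N$. Let $P_l$ be the orthogonal projection onto the eigenspace of $g$ for the eigenvalue $e^{2\pi\mathrm{i}l/105}$, and put
\[
g^z=\sum_{l=0}^{104}e^{2\pi\mathrm{i}lz/105}P_l\qquad(z\in\R).
\]
This is a continuous group of unitary maps with period $105$. It commutes with $h$ and extends the integer powers of $g$.

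Since $\Sigma$ is homeomorphic to a cube, Tietze's theorem gives a retraction $R:\R^N\to\Sigma$. For $0\le z\le1$ put
\[
R_z(w)=R\big((1-z)R(w)+z\,g^{-1}R(gw)\big).
\]
Then $R_0=R$ and $R_1=g^{-1}Rg$. The rule $R_{z+1}=g^{-1}R_zg$ extends this to a continuous family of retractions onto $\Sigma$, for all real $z$. By compactness of $[0,1]$, and because $g$ is an isometry, $|R_z(w)-w|\to0$ uniformly in $z$ as $w$ approaches $\Sigma$.

Define
\[
\Phi(z,w)=g^zh^{-1}S\big(R_z(g^{-z-\alpha_0}w)\big).
\]
Its norm is at most one, so its values lie in $\cW$. The identities $R_{z+1}=g^{-1}R_zg$ and $Sg^{-1}=g^{-1}S$ give $\Phi(z+1,w)=\Phi(z,w)$.

\subsection{Approximate Solutions}
Suppose that \eqref{eq:pseudo} holds and $|\alpha-\alpha_0|\le\delta$. Put $z_m=z+m\alpha$ and
\[
u_m=h^{-m}g^{-z_m}\Phi(z_m,w_{m+1})=h^{-m-1}S\big(R_{z_m}(g^{-z_m-\alpha_0}w_{m+1})\big)\in\Sigma .
\]
Then $|w_m-g^{z_m}h^mu_m|\le\delta$. Applying this at $m+1$ gives, as $\delta\to0$,
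\[
g^{-z_m-\alpha_0}w_{m+1}=g^{\alpha-\alpha_0}g^{-z_{m+1}}w_{m+1}=h^{m+1}u_{m+1}+o(1).
\]
Hence $u_m=Su_{m+1}+o(1)$. Fix $\delta\le\rho$ so small that the claim applies. There is then $b\in\mathcal B$ with $|w_m-g^{z_m}h^mb|\le2\rho$ for all large $m$. For these $m$ and every $n\ge0$,
\begin{equation}\label{eq:apart}
|w_{m+n}-w_m|\ge|g^{n\alpha}h^nb-b|-4\rho .
\end{equation}

Since $\alpha$ is irrational, the numbers $n\alpha$ are dense modulo $105$ as $n$ runs through any infinite arithmetic progression. Choose positive integers
\begin{align*}
n_1&\equiv0\pmod{210},&&\text{with $n_1\alpha$ close to $1$ modulo $105$},\\
n_2&\equiv106\pmod{210},&&\text{with $n_2\alpha$ close to $0$ modulo $105$}.
\end{align*}
Both are even, $h^{n_1}=\mathrm{id}$, and $h^{n_2}=h$. Make the two errors less than $\gamma$, and so small that $g^{n_1\alpha}$ and $g^{n_2\alpha}$ are within $c_0/10$ of $g$ and $\mathrm{id}$ in operator norm. These choices do not depend on $z$ or on the sequence. Now \eqref{eq:moved} and \eqref{eq:apart} prove the lemma with $c=c_0/2$.

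\section{Proof of Lemma~\ref{lem:truth}}\label{app:truth}

Put $L=\lambda+\mu$, $\alpha=\lambda/L$ and $I=[-\mu,\lambda)$. Define $Tx=x+\lambda$ for $x<0$ and $Tx=x-\mu$ for $x\ge0$. Every orbit of $T$ enters $I$ and stays there. On $I$, identified with $\R/L\Z$, the map $T$ is the rotation by $\lambda$. In this appendix $o(1)$ refers to $\eta\to0$.

\subsection{Reports Solve the Recursion}
Let $(i,x)\in\cD$ with $x\in J$. By \eqref{eq:truth} and Markov's inequality, with probability $1-o(1)$ the report is within $o(1)$ of $(\sigma(x),W^j(x+\lambda),W^j(x-\mu))$. Since $J$ is compact, $\sigma^{-1}(\xi)/L_0=x/L+o(1)$ on this event. The map $\Phi$ is bounded and uniformly continuous. Therefore
\begin{equation}\label{eq:mix}
W^i_k(x)=t\,\Phi_k\big(x/L,W^j(x+\lambda)\big)+(1-t)\,\Phi_k\big(x/L,W^j(x-\mu)\big)+o(1),
\end{equation}
where $t$ is the probability under $m^i_k(x)$ that $\xi<1/2$. Put $x_*=\min\{\lambda_0,\mu_0\}/3$. Then $t=1-o(1)$ if $x\le-x_*$, and $t=o(1)$ if $x\ge x_*$.

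For $|x|<x_*$ we cannot control $t$, but the two alternatives agree. Indeed, for small $\eta$ the points $x+\lambda$ and $x-\mu$ lie in $J$, with $x+\lambda\ge x_*$ and $x-\mu\le-x_*$. Applying \eqref{eq:mix} at these points gives
\begin{align*}
W^j(x+\lambda)&=\Phi\big((x+\lambda)/L,\,W^i(x+\lambda-\mu)\big)+o(1),\\
W^j(x-\mu)&=\Phi\big((x-\mu)/L,\,W^i(x-\mu+\lambda)\big)+o(1).
\end{align*}
The first arguments differ by one and the second arguments are equal. So $W^j(x+\lambda)=W^j(x-\mu)+o(1)$. We may therefore fix $\eta$ so that $I\subset J$, $|\alpha-\alpha_0|\le\delta$, and
\[
|W^i(x)-\Phi(x/L,W^j(Tx))|\le\delta\qquad\text{for all }(i,x)\in\cD,\ x\in I .
\]

Let $(1,x)\in\cD$ with $x\in I$. Such points exist, by iterating $(i,x)\mapsto(j,Tx)$. Put $w_m=W^1(T^mx)$ for even $m$ and $w_m=W^2(T^mx)$ for odd $m$. This sequence satisfies \eqref{eq:pseudo} with $z=x/L$. Given $\gamma>0$, Lemma~\ref{lem:key} supplies even $n_1,n_2$, independent of $x$, such that
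\begin{equation}\label{eq:osc}
\sum_{l=1,2}|W^1(T^{m+n_l}x)-W^1(T^mx)|\ge c\qquad\text{for all large even }m .
\end{equation}
Each $T^{n_l}$ is a rotation by at most $\gamma L$.

\subsection{Proof of the Two Assertions}
Suppose that $\cD$ has full measure and $W^1$ is measurable. Fatou's lemma, \eqref{eq:osc}, and the invariance of Lebesgue measure under $T$ give
\[
\sum_{l=1,2}\int_I|W^1(T^{n_l}x)-W^1(x)|\,dx\ge cL .
\]
Translation is continuous in $L^1(\R/L\Z)$, so the left side tends to zero with $\gamma$. This contradiction proves (i).

Next take any nonempty open subinterval of $I$. The points $T^mx$ with $m$ even visit its middle third infinitely often. For small $\gamma$, \eqref{eq:osc} thus gives two points of the subinterval at which the values of $W^1$ differ by at least $c/2$. Put $c'=c/(2\sqrt N)$. If (ii) failed, we could pass to smaller intervals for $k=1,\dots,N$ in turn. We would reach an interval on which any two values of each coordinate differ by less than $c'$. This is a contradiction.

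\section{Proof of Theorem~\ref{thm:open}}\label{app:open}

The game of Section~\ref{sec:sensor} needs two changes. First, the state $(i,k)$ must be stored in the belief. Second, after a perturbation each action has its own increments, so different reports would lead to different beliefs. We handle the second problem by following each report with a forced sequence of actions that uses all the other increments. Since addition is commutative, the resulting belief forgets the report exactly, whatever the perturbation.

\subsection{Steps and Rounds}
Apply Section~\ref{sec:obstruction} with $\lambda_0=\mu_0=1$, so that $J=[-2,2]$. Fix $K\ge2$ with
\begin{equation}\label{eq:K}
(36+20N)/K^2<\eta ,
\end{equation}
and put $M=6NK$. For each $a\in\mathcal A_K$ fix a table that sends each $f\in\{1,\dots,M\}$ either to ``stop'' or to a pair $(\pm,k')$. Require exactly $K(2-r^\pm_{k'})$ values of $f$ to be sent to $(\pm,k')$. These numbers are positive integers with sum at most $M$.

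Each pair $u$ of \emph{moves} generates a set $\cS(u)$ of \emph{steps}, as follows.
\begin{itemize}
\item The \emph{report step} $(i,a)$ is generated when controller $i$ plays $a\in\mathcal A_K$ and controller $j$ plays ``pass''.
\item The $M$ \emph{lottery steps} $f$ are all generated by the pair (lottery, pass).
\item There are $2N$ \emph{markers} $s_{ik}$, two \emph{closing steps} $+$ and $-$, and $d$ \emph{idle steps}. Each is generated by its own move of controller 1, with controller 2 passing.
\end{itemize}
Other pairs generate no step. Let $\cS$ be the set of all steps. A \emph{count vector} records how often each step has occurred, with $+$ and $-$ sharing a coordinate $*$. Let $m$ be the number of coordinates, and let $\mathbf 1$ be the vector of ones.

A \emph{round} starts from the count vector of a single marker $s_{ik}$, called a \emph{decision vector}. The \emph{permitted} moves are those of the following schedule.
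\begin{enumerate}
\item Controller $i$ makes any report $a$, and controller $j$ passes.
\item The lottery is drawn and the table of $a$ is applied. Either the round stops, or a pair $(\pm,k')$ is selected.
\item The missing markers are taken in a fixed order, then $s_{jk'}$ once more, and then the closing step $\pm$.
\item The missing report steps are taken in a fixed order.
\item The lottery is drawn until all $M$ outcomes have occurred in the round. If an outcome is repeated before that, the round stops.
\item The idle steps are taken in a fixed order, which completes the round.
\end{enumerate}
After a stop, only (pass, pass) is permitted.

The permitted moves depend only on the count vector. Before the closing step, that vector contains at most one report step and one lottery step, and these determine the selected pair. Afterwards the pair is no longer needed. A completed round has $m$ steps and ends with count vector $\mathbf 1+s_{jk'}$. Given a report and a first lottery outcome that does not stop the round, there are $(M-1)!$ ways to complete it.

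Let $\cN$ be the finite set of count vectors of rounds that are not completed, including stopped rounds. Each is nonnegative and has a zero coordinate. Hence no two distinct elements of $\cN$ differ by a multiple of $\mathbf 1$. We can therefore choose $\mathbf b\in\R^m$ with
\[
\mathbf b\cdot\mathbf 1=0,\qquad|\mathbf b\cdot n-\mathbf b\cdot n'|>10\quad\text{for distinct }n,n'\in\cN .
\]
Give each nonclosing step the length $\ell_s=\mathbf b_s$, and put $\ell_\pm=\mathbf b_*\pm1$. The \emph{cell} of $n$ is the interval $\mathbf b\cdot n+[-4,4]$ of log-odds.

\subsection{The Nominal Game}
Let $H$ be a compact interval containing all cells. Choose $\zeta_0>0$, and $\zeta_u>0$ for each pair of moves $u$, so that the intervals
\[
H,\qquad Z_0=H-\zeta_0+[-1,1],\qquad Z_{n,u}=\mathbf b\cdot n+\zeta_u+[-5,5]\quad(n\in\cN)
\]
are pairwise disjoint. Call them \emph{zones}. An action of controller $i$ consists of an announced zone $Z^i$ and a move $u^i$. The signal set is $\cS\cup\{\uparrow,\downarrow\}$.

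\emph{Signals.} Unless both controllers announce $H$, the signal is uniform under both values of $\theta$. If both announce $H$ and the moves are $u$, the nonzero probabilities are
\[
P(s\mid\theta)=p\,e^{\theta\ell_s}\ \ (s\in\cS(u)),\qquad
P(\uparrow\mid\theta)=p^\uparrow_u e^{\theta\zeta_u},\qquad
P(\downarrow\mid\theta)=p^\downarrow_u e^{-\theta\zeta_0}.
\]
The numbers $p^\uparrow_u,p^\downarrow_u$ are determined by requiring total mass one for both $\theta$. For $p=0$ this nonsingular linear system has a positive solution, since $e^{-\zeta_0}<1<e^{\zeta_u}$. So for all small $p>0$ its solution is bounded below by a positive constant. Put
\[
\nu=K\,(M-1)!\,(\beta p)^m ,
\]
and take $p$ small enough that $\nu(1+N+e^4)\le1$.

\emph{Base costs.} Define numbers $C^i_\theta(n,u)$ as follows. If controller $i$'s move is not permitted at $n$, put $(C^i_0,C^i_1)=(5,0)$. If $n=s_{ik}$, controller $i$ reports $a$, and controller $j$ passes, put
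\[
C^i_\theta=\nu\Big[(\xi-\theta)^2+\frac{1-\theta}{2}\big(|r^+|^2+|r^-|^2\big)\Big],\qquad(C^j_0,C^j_1)=(\varphi_k(a),0).
\]
All remaining values are zero. The base cost is zero unless both controllers announce the same zone $Z_{n,u}$. In that case controller $i$'s base cost, whatever the current moves, is
\begin{equation}\label{eq:base}
\frac{1-\beta}{\beta p^\uparrow_u}\,e^{-\theta(\mathbf b\cdot n+\zeta_u)}\,C^i_\theta(n,u).
\end{equation}
The base costs are bounded in absolute value by some $\bar c\ge1$ that is independent of small $p$. Put $B=4\bar c/(1-\beta)$. Now fix $p$ so small that, in addition,
\begin{equation}\label{eq:p}
\beta pB\sum_{s\in\cS}(1+e^{X+\ell_s})\le1/K\qquad(X\in H).
\end{equation}

\emph{Scores.} List the zones from left to right as $Z^{(1)},Z^{(2)},\dots$. Choose $t_l$ strictly between $\sigma(Z^{(l)})$ and $\sigma(Z^{(l+1)})$, and put
\[
\mathrm{sc}(Z^{(l)},\theta)=\Lambda\sum_{l'<l}(t_{l'}-\theta).
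\]
At a belief in a zone, that zone uniquely minimizes the expected score. Fix $\Lambda$ so large that the margin is always at least $2\bar c+2B+2$. The cost of controller $i$ is its base cost plus $\mathrm{sc}(Z^i,\theta)-\mathrm{sc}(Z^j,\theta)$.

\subsection{Equilibria of Nearby Games}
Let $\mathcal O$ consist of the games with positive signal probabilities whose costs and probabilities differ from the nominal ones by less than $\eps$. This set is nonempty, open and convex. Take a game in $\mathcal O$ and a stationary $\eps$-equilibrium on a nonempty invariant set $\cR$. From now on $o(1)$ refers to $\eps\to0$ with the nominal game fixed. The following estimates hold at beliefs in $\cR$ for every public state, which we suppress.

\emph{The values are bounded.} By always announcing a zone of least expected score, controller $i$ makes its expected score difference nonpositive. So $V^i\le\bar c/(1-\beta)+o(1)$. The nominal scores cancel in the sum of the two costs, so $V^1+V^2\ge-2\bar c/(1-\beta)-o(1)$. Hence $|V^i|\le B$ for small $\eps$.

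\emph{Announcements are correct.} At a belief in a zone, correcting a wrong announcement lowers the one-stage cost by at least $1$, whatever the other controller does. Each controller therefore announces wrongly with probability at most $\eps$.

\emph{Values outside $H$.} Let $X$ lie in a zone $Z\ne H$, at distance at least $1/2$ from its endpoints. While both controllers announce $Z$, every increment is $o(1)$. For any fixed $t$, both therefore announce $Z$ in the first $t$ stages with probability $1-o(1)$. The later stages contribute at most $\beta^tB$. Since $t$ is arbitrary, $V^i(X)$ equals, up to $o(1)$, the expected base cost of $Z$ at belief $X$ divided by $1-\beta$.

\emph{One-stage costs in a cell.} Put $v^i(X)=(1+e^X)V^i(X)$. Let $\ell'_s=\ell_s+o(1)$ be the actual increment of signal $s$ when both controllers announce $H$ and play the moves that generate $s$. Suppose that $X=\mathbf b\cdot n+x$ with $n\in\cN$ and $|x|\le4$, that both announce $H$, and that the moves are $u$. A signal $y$ with increment $\ell$ has probability $P(y\mid0)(1+e^{X+\ell})/(1+e^X)$. The signal $\downarrow$ leads into $Z_0$, where the value is $o(1)$. The signal $\uparrow$ leads into $Z_{n,u}$. By \eqref{eq:base}, the one-stage cost multiplied by $1+e^X$ is
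\begin{equation}\label{eq:cell}
C^i_0(n,u)+e^xC^i_1(n,u)+\beta p\sum_{s\in\cS(u)}v^i(X+\ell'_s)+o(1).
\end{equation}
By \eqref{eq:p}, the term with the sum is at most $1/K+o(1)$ in absolute value. So \eqref{eq:cell} is at least $9/2-o(1)$ if $u^i$ is not permitted, and at most $3/2+o(1)$ if it is. Both controllers therefore use permitted moves with probability $1-o(1)$.

If $n$ is not a decision vector, it has just one permitted pair $u$, and $C^i_\theta(n,u)=0$. Thus
\begin{equation}\label{eq:relay}
v^i(X)=\beta p\sum_{s\in\cS(u)}v^i(X+\ell'_s)+o(1).
\end{equation}
In particular $v^i(X)=o(1)$ after a stop.

\subsection{The Reports Are Truthful}
Define
\[
\lambda=\ell'_++\sum_{s\ne\pm}\ell'_s,\qquad-\mu=\ell'_-+\sum_{s\ne\pm}\ell'_s,\qquad X_{ik}(x)=x+\ell'_{s_{ik}} .
\]
Since $\mathbf b\cdot\mathbf 1=0$, both $\lambda$ and $\mu$ are $1+o(1)$. A completed round that starts at $X_{ik}(x)$ and selects $(+,k')$ ends \emph{exactly} at $X_{jk'}(x+\lambda)$. If it selects $(-,k')$, it ends exactly at $X_{jk'}(x-\mu)$. In both cases the final public state is the list $q_*$ of the action pairs and signals of the $d$ idle steps.

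Let $\cD_0$ be the set of $x$ with $(q_*,X_{ik}(x))\in\cR$ for all $i,k$, and put $\cD=\{1,2\}\times\cD_0$. The set $\cR$ is invariant under every sequence of steps, permitted or not. Taking one marker and then the idle steps shows that $\cD_0$ is nonempty. Taking the steps of a round, with any final marker and either closing step, shows that it is closed under adding $\lambda$ and $-\mu$. It has full measure if $\cR$ does.

Let $m^i_k(x)$ be the law of controller $i$'s move at $(q_*,X_{ik}(x))$, with every move that is not a report replaced by one fixed report. For $x\in\cD_0$ with $|x|\le7/2$, formula \eqref{eq:cell} gives, at public state $q_*$,
\begin{equation}\label{eq:close}
|v^j(X_{ik}(x))-W^i_k(x)|\le1/K+o(1).
\end{equation}

Now let $x\in\cD_0\cap J$. Put $v^+_{k'}=v^i(X_{jk'}(x+\lambda))$ and $v^-_{k'}=v^i(X_{jk'}(x-\mu))$, again at $q_*$. During a round from $X_{ik}(x)$, the log-odds stay within $3+o(1)$ of the center of the cell of the current count vector. We may therefore apply \eqref{eq:relay} at every step after the report. Each completed path has weight $(\beta p)^m$, and $K(2-r^\pm_{k'})(M-1)!$ paths select $(\pm,k')$. For the report $a$, expression \eqref{eq:cell} becomes
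\[
\nu\Big[\xi^2+e^x(1-\xi)^2+\frac12\sum_\pm|r^\pm|^2+\sum_{\pm,k'}(2-r^\pm_{k'})v^\pm_{k'}\Big]+o(1).
\]
Up to a term independent of $a$, this is $\nu\,\Gamma(a)+o(1)$, where
\[
\Gamma(a)=(1+e^x)(\xi-\sigma(x))^2+\frac12\sum_\pm|r^\pm-v^\pm|^2 .
\]
By \eqref{eq:close} and $1+e^2<9$, the minimum of $\Gamma$ over $\mathcal A_K$ is at most $(9+4N)/K^2+o(1)$. Since $\nu>0$ is fixed, \eqref{eq:eq} gives the same bound for the expectation of $\Gamma$ under $m^i_k(x)$. By \eqref{eq:close} again, the left side of \eqref{eq:truth} is at most
\[
4\,\E[\Gamma]+4N/K^2+o(1)\le(36+20N)/K^2+o(1).
\]
In view of \eqref{eq:K}, we can fix $\eps\le c'$ so that the family is always $\eta$-truthful and $|\lambda-1|,|\mu-1|\le\eta$, with $\lambda,\mu>0$. By Lemma~\ref{lem:truth}, every game in $\mathcal O$ with $\lambda/\mu$ irrational is $\eps$-irregular.

Finally, for each rational $r$, the function $\lambda-r\mu$ is real analytic on $\mathcal O$. It is not constant. To see this, take the action pair that generates the step $+$ and move probability between the signals $+$ and $\uparrow$ under $\theta=1$. This changes $\lambda$ but not $\mu$. Each zero set is therefore closed in $\mathcal O$ and of measure zero. Their countable union is meager and of measure zero, which completes the proof.

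\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

We make a ratio of belief coordinates follow the doubling map, and then argue as in \cite{Levy}.

\subsection{The Game}
Let the hidden states be $0,1,2$. Describe a distribution $\pi$ on them by $w=(\pi(1)-\frac13,\pi(2)-\frac13)$. For $b\in\{0,1\}$ put
\[
A_bw=\tfrac1{10}(2w_1-bw_2,\;w_2).
\]
At each vertex of the simplex, $\|A_bw\|_1\le4/15<1/3$. So $A_b$ is the action on beliefs of a positive transition matrix. There are no signals other than the public state, whose transitions do not depend on the hidden state.

The public states are move states $\mathsf m_i$, test states $\mathsf t_{j,b}$, and a costless absorbing state. At $\mathsf m_i$, controller $i$ chooses a digit $b$ and either ``go'' or ``quit''. The hidden state moves by $A_b$. With probability $1/2$ the next public state is $\mathsf t_{j,b}$. Otherwise it is $\mathsf m_j$ after go and the absorbing state after quit. Controller $i$ pays $0$ for go and $(-1)^b\beta/8$ for quit. Controller $j$ pays $-(-1)^b$ for go and $(-1)^b$ for quit.

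At $\mathsf t_{j,b}$, controller $j$ accepts or objects, and the game is then absorbed. Acceptance costs nothing. An objection costs controller $i$ the amount $8/\beta$. It costs controller $j$ a function of the hidden state whose expectation is $w_2-w_1$ if $b=0$, and $w_1$ if $b=1$. This function is bounded by one in absolute value. Outside move states, the hidden state moves by $A_0$.

\subsection{Nonexistence}
Suppose that there is a measurable Markov equilibrium. Consider a move state and a belief $w=(\omega z,z)$, with $0<z<1/6$ and $\omega\in(0,1)$ not dyadic. The digit $b$ changes $(\omega,z)$ to $(2\omega-b,z/10)$. So the tester objects exactly when $b$ differs from the first binary digit $b(\omega)$ of $\omega$.

All stage costs are at least $-1$, and the expected number of stages before absorption is at most $3$. A wrong digit therefore costs the mover at least $4-3=1$. The correct digit with quit costs at most $1/8$. Hence the digit is always correct, no objection occurs, and $\omega$ moves to $\omega'=2\omega\bmod1$.

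At time $t$ consider the beliefs with second coordinate $10^{1-t}z$, at public state $\mathsf m_1$ for odd $t$ and $\mathsf m_2$ for even $t$. By Fubini's theorem we can fix $z$ so that, for every $t$, the rule at these beliefs is measurable in $\omega$. Let $u_t(\omega)$ be the mover's value and $v_t(\omega)$ the other controller's value. Put
\[
\gamma_t(\omega)=(-1)^{b(\omega)}\big(\Pr(\text{quit})-\Pr(\text{go})\big).
\]
Then
\[
u_t(\omega)=\frac\beta2\min\Big\{\frac{(-1)^{b(\omega)}}4,\;v_{t+1}(\omega')\Big\},\qquad
v_t(\omega)=\gamma_t(\omega)+\frac\beta2\Pr(\text{go})\,u_{t+1}(\omega'),
\]
where the two terms of the minimum belong to quit and go. Since $|v_t|\le3$, we get $|u_t|\le3\beta/2$ and $|v_t-\gamma_t|<3/4$.

If $\gamma_{t+1}(\omega')=\pm1$, then $v_{t+1}(\omega')$ has the same sign and exceeds $1/4$ in absolute value. The mover at time $t$ then quits exactly when this sign is positive, so
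\begin{equation}\label{eq:cocycle}
\gamma_t(\omega)=(-1)^{b(\omega)}\gamma_{t+1}(\omega').
\end{equation}
Let $E_t=\{\omega:|\gamma_t(\omega)|<1\}$. For $\omega\in E_t$ the mover is indifferent, so $v_{t+1}(\omega')=(-1)^{b(\omega)}/4$. It follows that $\omega'\in E_{t+1}$, and that the other preimage of $\omega'$ is not in $E_t$. Doubling thus maps $E_t$ injectively into $E_{t+1}$. The measure of $E_{t+1}$ is at least twice that of $E_t$, for every $t$, so each $E_t$ is null.

Consequently \eqref{eq:cocycle} holds almost everywhere. If $b_1,b_2,\dots$ are the binary digits of $\omega$, then for every $n$,
\[
\gamma_1(\omega)=(-1)^{b_1+\dots+b_n}\gamma_{n+1}(2^n\omega\bmod1)\qquad\text{almost everywhere}.
\]
The integrals of $\gamma_1$ over the two halves of any dyadic interval therefore cancel. Hence $\gamma_1=0$ almost everywhere. This contradicts the fact that $E_1$ is null.

\end{document}
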